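# Sociopathy over Independent Findings: How Much Harm Short Correct Rules Can Do

Claude

*Autonomous unpublished manuscript*

## Abstract

A knowledge base is *sociopathic* when its rules are individually correct and yet some of them perform better than all of them. This paper asks how large the loss can be when the findings are statistically independent. We consider one hypothesis of prior probability 1/2, and independent findings whose values all have frequency at least $\theta$. Each rule mentions at most $k$ findings and carries its exact certainty factor. Evidence is combined by summation or by the Mycin function, with threshold zero.

However many rules there are, the accuracy is at least $\exp(-c(\theta)k-O(k^{1/3}))$, where
$$c(\theta)=\max\left\{\ln\frac1\theta,\ \frac{\operatorname{artanh}(1-2\theta)}{1-2\theta}\right\},\qquad c(1/2)=1 .$$
The exponent is optimal for every $\theta$, and it changes form at $\theta^*\approx0.358$. For $\theta<1/2$ it is attained, using premises with disjunctions, by knowledge bases in which four of the rules alone diagnose every case. For fair binary findings it is attained by the knowledge base of *all* conjunctive rules with at most $k$ conditions, while a subset of those rules is arbitrarily close to perfect.

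## Contents

1. Introduction
2. Correct Rules and Their Harm
3. A Floor on Accuracy
4. Reaching the Floor
5. Exhaustive Knowledge Bases
6. Related Work
7. Summary and Conclusion

Appendix 1: Concentrated polynomials
Appendix 2: The crossing point
References

## 1 Introduction

Wilkins and Ma (1989) attribute the errors of a probabilistic rule set to three sources: rules that are absent, rules that are wrong, and interactions among good rules. They show that the third source is real and that deleting good rules can raise accuracy. They do not determine how much damage it can do.

Without some assumption there is no limit. Let $n$ be odd, and let $n$ fair binary findings each vote on a hypothesis. On a fraction $2/(n+1)$ of the cases, let every vote be right. On the remaining cases, let a random bare majority be wrong. Each finding is then right more often than not, and the correct one-condition rules all have the same strength. Together they implement the majority vote, whose accuracy is only $2/(n+1)$.

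This example rests on dependence among the findings. Suppose the findings are independent, and suppose the induction program has a simplicity bias, so that each rule mentions at most $k$ of them. How harmful can correct knowledge still be? There is also a sharper form of the question. Wilkins and Ma decline to repair a rule set by adding rules, on the ground that any acceptable rule would already be in it. If the knowledge base really does hold every short conjunctive rule, so that nothing is absent and nothing is wrong, can it still fail on nearly every case?

We show that (a) accuracy has a floor that depends only on $k$ and on the frequency $\theta$ of the rarest value of a finding, (b) the exponential rate of this floor is exactly $c(\theta)$, and (c) for fair binary findings, including every conjunctive rule does not improve the rate.

Section 2 gives the model. Section 3 proves the floor, through a moment inequality for functions of independent findings. Section 4 constructs knowledge bases that reach it, and section 5 treats exhaustive knowledge bases. Earlier work is discussed in section 6.

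Some terminology is needed. A *case* consists of findings $x=(x_1,\dots,x_n)$, each with finitely many values, and a label $y=\pm1$ that says whether the hypothesis holds. A *library* is a finite set of weighted cases, viewed as a probability distribution. A *premise* is any condition on the findings that has positive probability, and its *arity* is the number of findings it mentions. A function has *degree* at most $k$ if it is a sum of functions that each depend on at most $k$ findings.

## 2 Correct Rules and Their Harm

**Definition 1 ($\theta$-Independent Library)** *Let $0<\theta\le1/2$. A library is $\theta$-independent if (1) $P(y=1)=1/2$; (2) the findings are mutually independent; and (3) every value of every finding has probability at least $\theta$.*

Independence is not required to hold conditionally on $y$. The label may depend on the findings in any way.

For a premise $C$, put $m=E[y\mid C]$. With prior 1/2, the function $G$ of Wilkins and Ma (1989) assigns to $C$ the certainty factor
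$$CF=\frac{2m}{1+|m|}.$$
A rule is *correct* if it carries this value. A knowledge base is correct if all its rules are.

We treat two combination functions. The first adds the certainty factors of the rules that fire. The second is the revised Mycin function, which becomes addition under the change of scale $CF\mapsto-\operatorname{sign}(CF)\ln(1-|CF|)$; see Heckerman (1986) for its probabilistic reading. In both cases a knowledge base $K$ computes a *score*
$$s(x)=\sum_{R\in K}\psi(m_R)\,1_{C_R}(x),\qquad \psi(m)=\frac{2m}{1+|m|}\quad\text{or}\quad\psi(m)=\ln\frac{1+m}{1-m}. \tag{1}$$
It diagnoses the hypothesis when $s(x)>0$. Both functions $\psi$ are odd and increasing, and $\psi(m)=2m+O(m^2)$ on closed subintervals of $(-1,1)$. Every result below holds for both. We write $\operatorname{acc}(K)$ for the probability of a correct diagnosis.

**Definition 2 (Harm)** *The harm of $K$ is $\max_{K'\subseteq K}\operatorname{acc}(K')-\operatorname{acc}(K)$. Let $H(k,\theta)$ be the supremum of the harm over all $\theta$-independent libraries and all correct knowledge bases of arity at most $k$.*

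A correct knowledge base is sociopathic exactly when its harm is positive. Put
$$\Gamma(\theta)=\frac{\operatorname{artanh}(1-2\theta)}{1-2\theta},\qquad \Gamma(1/2)=1,\qquad c(\theta)=\max\{\ln(1/\theta),\Gamma(\theta)\}.$$
The two terms cross once, at $\theta^*\approx0.358$ (Appendix 2).

| $\theta$ | 0.1 | 0.25 | 1/3 | 0.4 | 0.5 |
|---|---|---|---|---|---|
| $\ln(1/\theta)$ | **2.303** | **1.386** | **1.099** | 0.916 | 0.693 |
| $\Gamma(\theta)$ | 1.373 | 1.099 | 1.040 | **1.014** | **1.000** |

Table 1: The exponent $c(\theta)$ is the larger entry in each column.

The first term has a simple meaning. A rule of arity $k$ covers at least a fraction $\theta^k$ of the cases. For $\theta\le\theta^*$, this is essentially the guaranteed accuracy. For $\theta>\theta^*$, the whole knowledge base can be right on exponentially fewer cases than any one of its rules covers.

## 3 A Floor on Accuracy

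Correctness forces at least half of the total absolute score to lie on correctly diagnosed cases. We therefore need to know how strongly a function of degree $k$ can concentrate.

### 3.1 A moment inequality for independent findings

Throughout this subsection, fix $t>0$ and put
$$q=\frac{1+e^{2t}}2,\qquad \frac1{q'}=1-\frac1q=\tanh t,\qquad \rho=e^{-c(\theta)t}.$$
For $0\le g\le1/\rho$, define
$$\lambda(g)=\frac{(1-\rho^2)(g-1)}{1-\rho^2g}.$$

We use one published result (Diaconis and Saloff-Coste, 1996, Theorems A.1 and 3.5). On a finite probability space whose atoms all have mass at least $\theta$, the operator $T_\rho f=\rho f+(1-\rho)Ef$ satisfies
$$\|T_\rho f\|_{2q}\le\|f\|_2\qquad\text{whenever }\rho\le(2q-1)^{-\Gamma(\theta)/2}. \tag{2}$$
Our $\rho$ meets this condition because $c(\theta)\ge\Gamma(\theta)$.

**Lemma 1** *Let $g\ge0$ be a function of one finding, with $\|g\|_{q'}=1$. Then $g\le1/\rho$ and $E\lambda(g)\le0$.*

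**Proof:** Each value of $g$ satisfies $\theta g^{q'}\le1$. Hence $g\le\theta^{-\tanh t}\le\theta^{-t}\le1/\rho$.

Put $h=1/(1-\rho^2g)$ and $f=Eh+(h-Eh)/\rho$, so that $T_\rho f=h$. By Hölder's inequality and (2),
$$E[gh^2]\le\|h\|_{2q}^2\le Ef^2=(Eh)^2+\rho^{-2}\operatorname{Var}h .$$
Rearranging gives $(1-\rho^2)(Eh)^2\le E[(1-\rho^2g)h^2]=Eh$, so $(1-\rho^2)Eh\le1$. Finally, $\rho^2(g-1)h=(1-\rho^2)h-1$, and the right side has nonpositive mean. □

Let $\omega$ be the measure on the unit circle with density $(1-\rho^2)/|1-\rho\zeta|^2$ with respect to normalized arc length. For $u$ in the Hardy space $H^2$ of the disc, $\int u\,d\omega=u(\rho)$. We use the standard facts on outer functions and factorization in Duren (1970).

**Lemma 2** *Let $0\le g\le1/\rho$. Let $V\ge0$ be continuous on the circle. Let $u,v$ be bounded analytic functions on the disc with $|u|,|v|\le V$ almost everywhere on the circle.*

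*(i) If $g\ge1$, then $g|u(\rho)|\le\int V\,d\omega+\lambda(g)|u(0)|$.*

*(ii) If $g<1$, then $g|u(\rho)|\le\int V\,d\omega+\lambda(g)|v(0)|$.*

**Proof:** Give $H^2$ the inner product of $L^2(\omega)$. The functions $e_0=1$ and $e_1=(1-\rho\zeta)/\sqrt{1-\rho^2}$ satisfy
$$\langle f,e_0\rangle=f(\rho),\qquad\langle f,e_1\rangle=\sqrt{1-\rho^2}\,f(0).$$
They are therefore unit vectors with inner product $\sqrt{1-\rho^2}$. Put $\ell=(g-1)/(1-\rho^2g)$ and consider the self-adjoint operator
$$Mf=g\langle f,e_0\rangle e_0-\ell\langle f,e_1\rangle e_1 .$$
On the span of $e_0$ and $e_1$ it has trace $g-\ell$ and determinant $-\rho^2g\ell$. Its eigenvalues there are thus $1$ and
$$-\rho^2g\ell=\frac{\rho^2g(1-g)}{1-\rho^2g}.$$
For $g\le1$, this number lies in $[0,1]$. For $g>1$, it is at least $-1$ exactly when $\rho g\le1$. Hence $\|M\|\le1$.

*Part (i):* Factor $u=f_1f_2$ with $|f_1|^2=|f_2|^2=|u|$ on the circle. Put $f_2^*(\zeta)=\overline{f_2(\bar\zeta)}$, which has the same norm as $f_2$. Then
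$$|g\,u(\rho)-\lambda(g)u(0)|=|\langle Mf_1,f_2^*\rangle|\le\int|u|\,d\omega .$$
The claim follows since $\lambda(g)\ge0$.

*Part (ii):* Let $f$ be the outer function with $|f|^2=V+\varepsilon$ on the circle. Then $|u|,|v|\le|f|^2$ throughout the disc. Since $\lambda(g)<0$,
$$g|u(\rho)|-\lambda(g)|v(0)|\le g|f(\rho)|^2-\lambda(g)|f(0)|^2=\langle Mf,f\rangle\le\int V\,d\omega+\varepsilon .$$
Let $\varepsilon\to0$. □

The two terms of $c(\theta)$ have now entered separately. The term $\Gamma(\theta)$ controls the mean of $\lambda$, and $\ln(1/\theta)$ controls the negative eigenvalue of $M$.

**Proposition 1** *Let the findings be independent, with all values of probability at least $\theta$. Every function $s$ of degree at most $k$ satisfies*
$$\|s\|_q\le(2q-1)^{c(\theta)k/2}\,\|s\|_1\qquad(q>1).$$

**Proof:** Let $\mathcal A_n$ be the space of polynomials $F(\zeta,x)=\sum_j\zeta^jF^{(j)}(x)$ in which each complex-valued coefficient $F^{(j)}$ has degree at most $j$ in $x_1,\dots,x_n$. It is closed under multiplication by $\zeta$. We prove by induction on $n$ that
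$$\|F(\rho,\cdot)\|_q\le\int\|F(\zeta,\cdot)\|_1\,d\omega(\zeta)\qquad(F\in\mathcal A_n). \tag{3}$$
The proposition is the case $F=\zeta^ks$. For $n=0$, (3) follows from $F(\rho)=\int F\,d\omega$.

1. *Restriction*: For each value $a$ of $x_n$, let $F_a\in\mathcal A_{n-1}$ be the restriction of $F$ to $x_n=a$. Subtracting two restrictions cancels every term that does not involve $x_n$, so it lowers the degree of each coefficient. Hence
$$F_a-F_b\in\zeta\mathcal A_{n-1}. \tag{4}$$
Put $\alpha_a=\|F_a(\rho,\cdot)\|_q$ and $V_a(\zeta)=\|F_a(\zeta,\cdot)\|_1$.

2. *Passage to scalar functions*: Choose a function $\gamma_a$ with $\|\gamma_a\|_{q'}=1$ and $E[\gamma_aF_a(\rho,\cdot)]=\alpha_a$. By the induction hypothesis, the functional $U\mapsto E[\gamma_aU(\rho,\cdot)]$ on $\mathcal A_{n-1}$ has norm at most 1 in $L^1(\omega\times P)$. By the Hahn–Banach theorem it is represented by a kernel $J_a(\zeta,x)$ with $|J_a|\le1$. On the circle, define
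$$(L_aU)(\zeta)=E[J_a(\zeta,\cdot)\,U(\zeta,\cdot)].$$
For every polynomial $h(\zeta)$ we have $hU\in\mathcal A_{n-1}$, and so
$$\int h\,L_aU\,d\omega=h(\rho)\,E[\gamma_aU(\rho,\cdot)].$$
Take $h=\zeta^j(\zeta-\rho)$ for $j\ge0$. Since $(\zeta-\rho)/|1-\rho\zeta|^2=\zeta/(1-\rho\zeta)$ on the circle, the function $L_aU/(1-\rho\zeta)$ has no negative Fourier coefficients. Thus $L_aU$ extends to a bounded analytic function on the disc. Taking $h=1$ identifies its value at $\rho$. Using (4) and $L_a(\zeta U)=\zeta L_aU$, we obtain
$$(L_aF_a)(\rho)=\alpha_a,\qquad (L_aF_b)(0)=(L_aF_a)(0),\qquad |L_aF_b|\le V_b\ \text{ on the circle}.$$

3. *Averaging*: Let $\beta=\max_a|(L_aF_a)(0)|$, attained at $a^*$. Choose $g\ge0$ with $\|g\|_{q'}=1$ and $E_a[g_a\alpha_a]=\|F(\rho,\cdot)\|_q$. By Lemma 1, $g_a\le1/\rho$. If $g_a\ge1$, apply Lemma 2(i) to $u=L_aF_a$. If $g_a<1$, apply Lemma 2(ii) to the same $u$ and to $v=L_{a^*}F_a$, for which $|v(0)|=\beta$. In both cases
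$$g_a\alpha_a\le\int V_a\,d\omega+\lambda(g_a)\beta .$$
Average over $a$. The last term has nonpositive mean by Lemma 1, which gives (3). □

### 3.2 The accuracy guarantee

**Theorem 1** *On a $\theta$-independent library, every correct knowledge base of arity at most $k\ge1$ has accuracy at least $\exp(-\kappa-2\kappa^{1/3})$, where $\kappa=c(\theta)k$.*

**Proof:** Under the Mycin function, a rule with $|CF|=1$ has infinite weight. Such a rule never errs and never meets an opposing rule of the same kind. All the cases it covers are then diagnosed correctly, and they have probability at least $\theta^k\ge e^{-\kappa}$. So assume that all weights are finite. If $s\equiv0$, the accuracy is 1/2, so assume also $s\not\equiv0$.

Let $A$ be the event of a correct diagnosis. Then $ys=|s|$ on $A$ and $ys=-|s|$ off $A$. By (1),
$$E[ys]=\sum_R\psi(m_R)\,m_R\,P(C_R)\ge0 .$$
Hence, by Hölder's inequality and Proposition 1,
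$$\tfrac12\|s\|_1\le E[|s|1_A]\le P(A)^{\tanh t}\,e^{\kappa t}\,\|s\|_1 .$$
It follows that $\ln(1/P(A))\le(\kappa t+\ln2)\coth t$. Use $\coth t\le1/t+t/3$ with $t=\kappa^{-1/3}$. Since $\kappa\ge1$, the bound is at most $\kappa+2\kappa^{1/3}$. □

The proof uses only the signs of the weights. The floor therefore survives any retuning of rule strengths that keeps their signs.

## 4 Reaching the Floor

### 4.1 Building a score from pairs of rules

In this section the label equals a fair finding $z=\pm1$. Let $A$ and $B$ be conditions on the other findings. Consider the two premises
$$(z=1\wedge A)\vee(z=-1\wedge B),\qquad (z=-1\wedge A)\vee(z=1\wedge B).$$
Their values of $m$ are $\pm(P(A)-P(B))/(P(A)+P(B))$. The corresponding *pair* of correct rules therefore adds
$$w\,z\,(1_A-1_B),\qquad w=\psi\!\left(\frac{P(A)-P(B)}{P(A)+P(B)}\right), \tag{5}$$
to the score. For 0/1 findings, write $x_T=\prod_{i\in T}x_i$.

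**Lemma 3** *Let $x_1,\dots,x_n$ be independent 0/1 findings with $P(x_i=1)=\theta$. Let*
$$Q(x)=\sum_\nu\beta_\nu\,x_{T_\nu}(x_{i_\nu}-\theta_\nu)$$
*be a finite sum with $i_\nu\notin T_\nu$, $|T_\nu|<d$ and $\beta_\nu(\theta-\theta_\nu)>0$. Suppose each $\theta_\nu\in(0,1)$ is the probability of a condition on $j$ independent findings whose values all have probability at least $\theta$.*

*Then for every $\varepsilon>0$ there is a $\theta$-independent library with a correct knowledge base of arity at most $d+j+1$ and accuracy at most $P(Q\ge0)+\varepsilon$. Four of its rules alone have accuracy 1. Its certainty factors are $\pm1/2$ and $\pm(\theta-\theta_\nu)/\max(\theta,\theta_\nu)$.*

**Proof:**

1. *The perfect subset*: Take a fresh fair 0/1 finding $u$. Form the two pairs in which $A$ is always true and $B$ is $u=1$ or $u=0$. By (5), these four rules have total score $\psi(1/3)z$, so they diagnose every case correctly.

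2. *The harmful rules*: For each $\nu$, let $U$ be the indicator of a condition of probability $\theta_\nu$ on $j$ fresh findings. The pair with $1_A=x_{T_\nu}x_{i_\nu}$ and $1_B=x_{T_\nu}U$ contributes $w_\nu z\,x_{T_\nu}(x_{i_\nu}-U)$. Here $w_\nu$ is finite and has the sign of $\theta-\theta_\nu$, which is the sign of $\beta_\nu$. Include $\lceil L\beta_\nu/w_\nu\rceil$ such pairs, each with its own fresh findings.

3. *Justification*: By the law of large numbers, $s/L\to zQ(x)$ in probability as $L\to\infty$. A case with $zs<0$ is misdiagnosed. So the upper limit of the accuracy is at most $P(Q\ge0)$. □

### 4.2 Example with strong rules

The event that two fresh findings both take a value of probability $\theta$ has probability $\theta^2$. We may thus apply Lemma 3, with $j=2$, to the telescoping sum
$$Q=\sum_{i=1}^d\theta^{-2i}\,x_1\cdots x_{i-1}(x_i-\theta^2)=\theta^{-2d}\,x_1\cdots x_d-1 . \tag{6}$$
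Every harmful rule has $|CF|=1-\theta\ge1/2$. The errors of the rules at level $i$ are outweighed, in the statistics of those rules, by their successes on the cases with $x_1=\dots=x_i=1$. On those cases, the errors of level $i+1$ cancel the successes, unless $x_{i+1}=1$ too. In the limit, only the cases with $x_1=\dots=x_d=1$ are diagnosed correctly, and they have probability $\theta^d$.

### 4.3 The general bound

**Theorem 2** *Fix $0<\theta<1/2$. For all large $k$ there is a $\theta$-independent library with a correct knowledge base $K$ of arity at most $k$ such that*
$$\operatorname{acc}(K)\le\exp\big(-c(\theta)k+O(k^{1/3})\big),$$
*while four rules of $K$ alone have accuracy 1. The implied constant depends on $\theta$. If $\theta\le\theta^*$, one can have $\operatorname{acc}(K)\le2\theta^{k-3}$ and $|CF|\ge1/2$ for every rule.*

**Proof:** For $\theta\le\theta^*$, use (6) with $d=k-3$ and $\varepsilon=\theta^d$. Now let $\theta^*<\theta<1/2$. Put $\delta=1-2\theta$ and $\Gamma=\Gamma(\theta)$.

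1. *Auxiliary conditions*: Fix $j\ge2$ with $\theta/(1-2^{1-j})<1-\theta$. Consider the conjunction of one finding of probability $p\in(\theta,1-\theta)$ with the disjunction of $j-1$ fair findings. Its probability is $p(1-2^{1-j})$, which ranges over a neighborhood of $\theta$. Put $d=k-j-1$, $r=\lfloor d/2\rfloor$ and $n=\lceil r/\delta^2\rceil$.

2. *A polynomial that is rarely above its mean*: Let $N=x_1+\dots+x_n$, which is binomial with parameter $\theta$. By Appendix 1, there is a nonzero polynomial $W$ of degree less than $r$ with
$$\|(N-n(1-\theta))W(N)\|_2\le C r^{1/3}\|W(N)\|_2 .$$
Put $\tau=n(1-\theta)-2Cr^{1/3}$. By the Cauchy–Schwarz inequality, $Q_1=(N-\tau)W(N)^2$ has positive mean. The function $Q_0=Q_1-EQ_1$ has degree at most $d$, and $Q_0\ge0$ implies $N>\tau$. Apply Markov's inequality to $((1-\theta)/\theta)^{2N}$, whose mean is $((1-\theta)/\theta)^n$. This gives
$$P(Q_0\ge0)\le\left(\frac{1-\theta}\theta\right)^{n-2\tau}=\exp\big(-2n\delta^2\Gamma+O(r^{1/3})\big)\le\exp\big(-\Gamma k+O(k^{1/3})\big).$$

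3. *Realization*: Since $Q_0$ has mean zero, it is a linear combination of functions $x_S-\theta^{|S|}$ with $|S|\le d$. Each of these telescopes into terms $x_T(x_i-\theta)$ with $i\notin T$. So
$$Q_0=\sum_\nu\beta_\nu x_{T_\nu}(x_{i_\nu}-\theta),\qquad\beta_\nu\ne0 .$$
In the $\nu$th term, replace $\theta$ by $\theta_\nu=\theta-\eta\operatorname{sign}\beta_\nu$, and call the result $Q$. For small $\eta>0$, step 1 supplies conditions of probability $\theta_\nu$. Also $Q<0$ at each of the finitely many points where $Q_0<0$. Apply Lemma 3 with $\varepsilon=e^{-\Gamma k}$. □

## 5 Exhaustive Knowledge Bases

The rules of section 4 were selected to do damage, and their premises contain disjunctions. One might hope that the damage disappears when nobody selects.

**Definition 3 (Exhaustive Knowledge Base)** *For a library with binary findings, $K_k$ consists of the correct rule for every conjunction of at most $k$ literals on distinct findings.*

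The library alone determines $K_k$. The construction below makes the label almost uncorrelated with all functions of low degree. The faint correlations that remain are counted many times over, because each short rule recurs in many longer rules that differ from it only by irrelevant conditions.

**Theorem 3** *For every $k\ge3$ and $\varepsilon>0$ there is a library with $P(y=1)=1/2$ and independent fair binary findings on which*
$$\operatorname{acc}(K_k)\le\exp\big(-k+O(k^{1/3})\big),$$
*while some subset of $K_k$ has accuracy at least $1-2\varepsilon$. The implied constant is absolute.*

**Proof:** We may assume $\varepsilon\le e^{-k}$. Put $d=k-3$. Findings take the values $\pm1$. We choose the parameters $n$, $\eta$ and $D$ in that order.

1. *A sign pattern orthogonal to low degrees*: Let $X$ be standard Gaussian. Let $v$ minimize $E|v(X)|$ among monic polynomials of degree $d+1$. Differentiating at the minimum shows that $\operatorname{sign}v(X)$ is orthogonal to all polynomials of degree at most $d$. Therefore $v$ has $d+1$ simple real roots. Otherwise the polynomial whose roots are the sign changes of $v$ would violate orthogonality.

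   Let $\xi$ be the largest root, and put $p(X)=v(X)/(X-\xi)$. This polynomial has degree $d$. *Below $\xi$, its sign is opposite to that of $v$.*

   We claim that
$$P(X>\xi)\le\exp\big(-k+O(k^{1/3})\big). \tag{7}$$
   It suffices to treat large $k$. Put $r=\lfloor d/2\rfloor$. Appendix 1 gives a nonzero polynomial $W$ of degree less than $r$ with $\|(X-2\sqrt r)W\|_2\le Cr^{-1/6}\|W\|_2$. By Chebyshev's inequality, at least three quarters of $EW^2$ comes from $X>2\sqrt r-2Cr^{-1/6}$. But $E[W^2\operatorname{sign}v]=0$ and $v>0$ above $\xi$, so at most half comes from $X>\xi$. Hence $\xi\ge2\sqrt r-2Cr^{-1/6}$. Now (7) follows from $P(X>\xi)\le e^{-\xi^2/2}$.

2. *Transfer to binary findings*: Put $X_n=(x_1+\dots+x_n)/\sqrt n$ and $\sigma=\operatorname{sign}v(X_n)$. By the central limit theorem and uniform integrability, $E[\sigma X_n^i]\to0$ for $i\le d$. Also, the matrix $\big(E[X_n^{i+j}1_{|X_n|\le1}]\big)_{i,j\le d}$ tends to a positive definite limit. So there are polynomials $r_n$ of degree at most $d$, with coefficients tending to zero, such that
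$$F=(1-\varepsilon)\sigma+r_n(X_n)1_{|X_n|\le1}$$
   is orthogonal to $1,X_n,\dots,X_n^d$.

   The function $F$ is symmetric. The sum of the monomials $\prod_{i\in S}x_i$ over $|S|=j$ is a polynomial of degree $j$ in $X_n$ with positive leading coefficient. It follows that $E[F\prod_{i\in S}x_i]$ vanishes for $|S|\le d$. For $|S|=d+1$ it has a common value $\gamma$, with the sign of $E[Fv(X_n)]$. That expectation tends to $(1-\varepsilon)E|v(X)|>0$.

   Let $N$ be the number of $x_i$ equal to 1. For large $n$ we can write
$$v(X_n)=\sum_{j=0}^{d+1}\beta_j\binom Nj\binom{n-N}{d+1-j},\qquad\operatorname{sign}\beta_j=(-1)^{d+1-j}. \tag{8}$$
   To see this, regard both sides as polynomials in $a=N/n$. After positive rescaling, the products of binomial coefficients converge to the basis $a^j(1-a)^{d+1-j}$. After positive rescaling, the left side converges to $(a-(1-a))^{d+1}$. Its coordinates in that basis are nonzero and have the stated signs.

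   Fix $n$ so large that (8) holds, $\gamma>0$, $|r_n|\le\varepsilon/4$ on $[-1,1]$, and
$$P(\sigma=0)\le\varepsilon,\qquad P(X_n\ge\xi\text{ or }\sigma=0)\le P(X>\xi)+\varepsilon .$$

3. *The library*: Add a fair finding $z$ and $D$ further fair findings, which will be irrelevant to the label. Write $p(X_n)=p_0+\dots+p_d$, where $p_j$ collects the multilinear monomials of degree $j$. Put
$$\mu_i=\sum_{l=0}^{k-1-i}\binom Dl,\qquad\Lambda_j=\sum_{i=j}^d\mu_i\binom{n-j}{i-j},\qquad h=\sum_{j=0}^d\frac{\mu_d}{\Lambda_j}\,p_j .$$
   For $j\le i\le d$ we have $\Lambda_j\ge\mu_j\ge\mu_i\ge\mu_d$. So, with $B=\sum_j\max|p_j|$,
$$|h|\le B,\qquad |E[h\mid x_S]|\le B\mu_d/\mu_{|S|}\quad(|S|\le d). \tag{9}$$
   Here $x_S$ denotes the tuple of findings indexed by $S$. Choose $\eta>0$ with $\eta B\le\min(\varepsilon/4,\gamma/2)$, and put $f=F+\eta h$. Then $|f|\le1-\varepsilon/2$ and $|f-\sigma|\le2\varepsilon$. Define the label by
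$$E[y\mid\text{all findings}]=z\,f(x).$$
   This gives $P(y=1)=1/2$. Wherever $\sigma\ne0$, the label equals $z\sigma$ with probability at least $1-\varepsilon$.

4. *The exhaustive score*: On each case, exactly one conjunction fires for each set of at most $k$ findings. A rule that does not mention $z$ has weight zero. A set consisting of $z$ and $S\subseteq\{1,\dots,n\}$ can be padded with irrelevant findings in $\mu_{|S|}$ ways. Hence
$$s=z\sum_{|S|\le d+2}\mu_{|S|}\,\psi\big(E[f\mid x_S]\big).$$
   The implied constants below do not depend on $\eta$ or $D$.

   For $|S|\le d$ we have $E[f\mid x_S]=\eta E[h\mid x_S]$. Since $\sum_{|S|=i}E[p_j\mid x_S]=\binom{n-j}{i-j}p_j$ for $i\ge j$, the linear part $2m$ of $\psi$ contributes
$$2\eta\sum_j\Lambda_j\frac{\mu_d}{\Lambda_j}p_j=2\eta\mu_d\,p(X_n).$$
   By (9), the quadratic remainders contribute $O(\eta^2\mu_d)$. The sets with $|S|>d$ contribute $O(D)$, whereas $\mu_d\ge D^2/2$. Altogether,
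$$\frac{s}{2\eta\mu_d}=z\Big(p(X_n)+O(\eta)+O\big(1/(\eta D)\big)\Big).$$
   Take $\eta$ small and then $D$ large. The score then has the sign of $z\,p(X_n)$ wherever $p(X_n)\ne0$. When $X_n<\xi$ and $\sigma\neq0$, this sign is $-z\sigma$. Therefore
$$\operatorname{acc}(K_k)\le P(X>\xi)+2\varepsilon ,$$
   and (7) gives the first claim.

5. *The good subset*: Consider the rules that test $z$, exactly $d+1$ of the $x_i$, and one irrelevant finding. Suppose such a rule requires $j$ of its $x_i$ to equal 1. Its weight is $zw_j$, where by symmetry $w_j$ depends only on $j$, and
$$w_j=\psi\big((-1)^{d+1-j}\gamma+\epsilon_j\big),\qquad|\epsilon_j|\le\gamma/2 .$$
   So $w_j$ has the sign of $\beta_j$, and $|w_j|$ is bounded above and away from zero, uniformly in $D$.

   Keep such a rule exactly when its irrelevant finding is among the first $M_j=\lceil\sqrt D\,\beta_j/w_j\rceil$. For large $D$ we have $M_j\le D$. The rules kept have score
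$$z\sum_jM_jw_j\binom Nj\binom{n-N}{d+1-j}=z\big(\sqrt D\,v(X_n)+O(1)\big),$$
   by (8). For large $D$, this has sign $z\sigma$ wherever $\sigma\ne0$. The accuracy of the subset is therefore at least $1-2\varepsilon$. □

**Corollary 1** *For every fixed $0<\theta\le1/2$,*
$$1-H(k,\theta)=\exp\big(-c(\theta)k+O(k^{1/3})\big).$$
*For $\theta=1/2$, the same estimate holds when the supremum is restricted to exhaustive knowledge bases.*

**Proof:** The harm of $K$ is at most $1-\operatorname{acc}(K)$, so Theorem 1 gives the lower bound on $1-H$. The upper bound follows from Theorem 2 when $\theta<1/2$, and from Theorem 3 with $\varepsilon=e^{-k}$ when $\theta=1/2$. □

## 6 Related Work

The contributions of this paper are the exponent $c(\theta)$ with its two regimes, its attainment by correct rules in the presence of a perfect subset, and the failure of exhaustive knowledge bases.

The theme of *harmful correct rules* originates with Wilkins and Buchanan (1986) and Wilkins and Ma (1989). Ma and Wilkins (1991) find the same effect in Dempster–Shafer theory. These papers concern the existence of the effect and its removal. Langley and Sage (1994) delete correlated attributes to improve the naive Bayes classifier. The voting example in section 1 is a pattern of failure of the kind studied by Kuncheva et al. (2003).

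The theme of *moment comparison* for functions of low degree goes back to Bonami (1970). For general independent findings, hypercontractivity gives $\|s\|_2\le e^{\Gamma(\theta)k}\|s\|_1$ (O'Donnell, 2014, Chapter 10). Used in the proof of Theorem 1, this yields the exponent $2\Gamma(\theta)$, which exceeds $c(\theta)$ for every $\theta$. For fair findings, Eskenazis and Ivanisvili (2020) lower the base from $e$ to about 2.69, and Ivanisvili and Xie (2026) record 2.408, which yields an exponent of about 1.76. Eskenazis and Ivanisvili also outline an extension to biased findings. We use the fair case of Proposition 1 only as a tool. The point here is its dependence on $\theta$.

Several techniques are borrowed. The combination of the Hahn–Banach theorem with harmonic measure follows Eskenazis and Ivanisvili. Carrying a Hardy space inequality through one variable at a time is familiar from Bayart (2002). Squares of orthogonal polynomials are standard extremal functions (McEliece et al., 1977; Ivanisvili and Xie, 2026). The analogous concentration problem in $L^2$ on the fair cube is studied by Polyanskiy (2019) and Weinberger (2026). The orthogonal sign pattern in section 5 comes from the classical theory of $L^1$ approximation (Krein and Nudelman, 1977).

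## 7 Summary and Conclusion

Independent findings and short rules limit the harm that correct knowledge can do, no matter how many rules there are. The limit is weak. The guaranteed accuracy decays at the exact rate $c(\theta)$ per finding mentioned in a rule, even when an almost perfect subset is present. For fair binary findings, a knowledge base that contains every conjunctive rule up to length $k$ can be as bad as any other.

These are worst-case results for a single hypothesis, without chaining, and with threshold zero. The constructions use very many rules. For $\theta>\theta^*$ they also use very weak ones, and the labels in Theorem 3 carry an arbitrarily small amount of noise.

Two questions remain open. The first is how much a minimum strength requirement raises the floor when $\theta>\theta^*$. For $\theta\le\theta^*$, Theorem 2 shows that requiring $|CF|\ge1/2$ leaves the exponent unchanged. The second is the exponent for exhaustive conjunctive knowledge bases when $\theta<1/2$. Our results place it between 1 and $c(\theta)$.

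## Appendix 1: Concentrated polynomials

Let $\pi_j$ be the orthonormal polynomials of a random variable $X$, with
$$X\pi_j=a_{j+1}\pi_{j+1}+b_j\pi_j+a_j\pi_{j-1}.$$
Let $2\le M\le r$. Suppose that $|a_j-a|\le\Delta$ and $|b_j-b|\le\Delta$ for $r-M\le j\le r$, where $a>0$. Put $c_j=\sin^2(\pi(r-j)/M)$ on this range and $c_j=0$ elsewhere. Then $W=\sum_jc_j\pi_j$ has degree less than $r$.

The expansion of $(X-b-2a)W$ has at most $M+1$ nonzero coefficients. Each equals
$$a(c_{j-1}-2c_j+c_{j+1})+O(\Delta)=O(a/M^2+\Delta).$$
Since $\sum_jc_j^2$ is of order $M$,
$$\|(X-b-2a)W\|_2=O(a/M^2+\Delta)\,\|W\|_2 .$$

Take $M=\lceil r^{1/3}\rceil$. We use the standard Hermite and Krawtchouk recurrences (Szegő, 1975).

- For a standard Gaussian, $a_j=\sqrt j$ and $b_j=0$. With $a=\sqrt r$, $b=0$ and $\Delta=M/\sqrt r$, the center $b+2a$ is $2\sqrt r$ and the factor is $O(r^{-1/6})$.
- For a binomial with parameters $n=\lceil r/\delta^2\rceil$ and $\theta=(1-\delta)/2$, we have $a_j=\sqrt{\theta(1-\theta)j(n-j+1)}$ and $b_j=n\theta+j\delta$. Take $a=n\delta(1-\delta^2)/2$ and $b=n(\theta+\delta^3)$. For fixed $\theta$, $\Delta=O(M)$. The center is $n(\theta+\delta)=n(1-\theta)$ and the factor is $O(r^{1/3})$.

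## Appendix 2: The crossing point

With $\delta=1-2\theta\in(0,1)$, the difference $\ln(1/\theta)-\Gamma(\theta)$ has the sign of
$$\Phi(\delta)=\delta\ln\frac2{1-\delta}-\operatorname{artanh}\delta .$$
We have $\Phi(0)=0$, $\Phi'(0)=\ln2-1<0$, and $\Phi(\delta)\to\infty$ as $\delta\to1$. Moreover,
$$\Phi''(\delta)=\frac1{1-\delta}+\frac1{(1-\delta)^2}\left(1-\frac{2\delta}{(1+\delta)^2}\right)>0 .$$
So $\Phi$ has exactly one root in $(0,1)$. Numerically it is $\delta\approx0.285$, which gives $\theta^*\approx0.358$.
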